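# On the weakest constraint qualification for generic exactness of the Moment-SOS hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Moment-SOS hierarchy on a compact feasible set is known to converge finitely for generic objective functions under the Archimedean property and the linear independence constraint qualification. We determine the weakest constraint qualification for results of this type. For fixed scalar or matrix constraints with an Archimedean quadratic module, the hierarchy is exact for generic objective functions if and only if a limiting version of the Guignard constraint qualification holds.

We then allow auxiliary variables which do not enter the objective function, so that minimizers need not be isolated even generically. For compact feasible sets given by scalar constraints which are affine in these variables, we find the weakest constraint qualification for generic exactness of Schmüdgen's hierarchy. It combines the Karush-Kuhn-Tucker conditions on the real fibers with a rank condition on their complex affine hulls, and linear independence does not imply it. As an application we characterize, for generic objective functions, when these hierarchies are exact for the continuous relaxation of cardinality constraints on a polytope.

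**KEYWORDS**
Guignard constraint qualification, weakest constraint qualification, Moment-SOS hierarchy, finite convergence, nonisolated minimizers, cardinality constraint

**AMS CLASSIFICATION**
90C23, 90C46, 90C26, 14P10

## 1. Introduction

We study polynomial optimization problems

$$P:\quad \min_{x,y}\ f(x)\quad\text{s.t.}\quad G(x,y)\preceq 0$$

with decision variables $x\in\mathbb R^n$, auxiliary variables $y\in\mathbb R^m$ ($m=0$ is allowed), $f\in\mathbb R[x]$ and a symmetric polynomial matrix $G$. A diagonal matrix encodes scalar inequalities $g_i\le0$, and equations are written as two inequalities. We denote the nonempty feasible set by $Z$, its projection to the $x$-space by $X$, the fiber of $Z$ over $x$ by $Y(x)$, and the optimal value by $f^*$. A *minimizer* is a global minimizer of $f$ on $X$.

With $\widetilde G=\operatorname{diag}(1,-G)$, the quadratic module $Q$ consists of the finite sums $\sum_j b_j^\intercal\widetilde G b_j$ with polynomial vectors $b_j$. Its truncation $Q_k$ is defined by $\deg b_j\le k$. The Moment-SOS hierarchy [1,2,3] computes the lower bounds $\sup\{\gamma\mid f-\gamma\in Q_k\}$ by semidefinite programming. It *converges finitely* if one of these bounds equals $f^*$, and it is *exact* if $f-f^*\in Q$.

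Throughout, $Q$ is assumed to be *Archimedean*, that is, $R-\|x\|^2-\|y\|^2\in Q$ for some $R$. In particular $Z$ is compact. For scalar constraints, *Schmüdgen's hierarchy* arises if all products of the polynomials $-g_i$ are added as generators. Its module is Archimedean whenever $Z$ is compact [4].

**Example 1.1.**

*a) For $m=0$ and $n=2r$ consider the constraints $x\ge0$, $\sum_i x_i\le1$ and $x_ix_{r+i}\le0$, $i=1,\dots,r$. The Mangasarian-Fromovitz constraint qualification (MFCQ) fails at every feasible point.*

*b) For $n=2$, $m=1$ consider $g_1=-x_1-yx_2\le 0$, $g_2=yx_1-x_2\le0$, $x_1+x_2\le1$ and $-1/2\le y\le 1/2$. On $Z$ we have*

$$x_1+x_2=-\frac{1+y}{1+y^2}\,g_1-\frac{1-y}{1+y^2}\,g_2\ \ge\ \tfrac25\|x\|.$$

*Thus $Z$ is compact, and $\bar x=0$ is a sharp minimizer of $x_1+x_2$ on $X$. The linear independence constraint qualification (LICQ) holds everywhere in $Z$.*

The basic result on finite convergence is due to Nie and builds on work of Marshall [6].

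**Theorem 1.2** ([5])**.** *Consider scalar inequalities and equations with $m=0$. If the LICQ, strict complementarity and the second order sufficient condition hold at every minimizer, then the hierarchy converges finitely. These conditions hold if the objective function and the constraints are generic.*

In applications the constraints have a prescribed structure and are often degenerate. For fixed constraints which satisfy the LICQ everywhere, Lee and Phạm [7,8] showed that generic objective functions still satisfy the conditions of Theorem 1.2. Huang and Nie [9] extended the theorem to matrix constraints under nondegeneracy. Generic multihomogeneous objectives on products of spheres are treated in [10], and a bound on the exact order under the conditions of Theorem 1.2 is given in [11]. All these results concern isolated minimizers and regular constraints. Certificates for certain nonisolated zero sets, such as faces of polytopes, are obtained in [12].

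For first order conditions the weakest assumption is known. By Gould and Tolle [13], it is the Guignard constraint qualification (GCQ) that makes local minimizers Karush-Kuhn-Tucker (KKT) points. Stein and Volk [14] showed that under the GCQ the sharp local minimizers are the strong KKT points, which are defined by positive multipliers and a rank condition. They also showed that the GCQ cannot be weakened at points which are sharp minimizers of some objective function. Motivated by cardinality constraints, they proposed to study problems with two groups of variables in which growth is measured only in $x$.

We ask for the weakest constraint qualification which guarantees the *global* certificate $f-f^*\in Q$ when only $f$ is generic. We answer this question in two settings.

**(A)** There are no auxiliary variables, and $G$ is arbitrary, subject to the Archimedean property.

**(B)** The constraints $g_1,\dots,g_p$ are scalar and affine in $y$, the set $Z$ is compact, and $Q$ is the module of Schmüdgen's hierarchy.

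Setting (B) covers the continuous relaxation of cardinality constraints on polytopes, as well as KKT reformulations of bilevel programs whose feasible set is compact. Let $\widehat N(X,x)$ be the regular normal cone, that is, the polar of the Bouligand tangent cone. We prove that the hierarchy is exact for generic objective functions of every degree if and only if

$$\widehat N(X,\bar x)\subseteq\operatorname*{Lim\,sup}_{X\ni x\to\bar x}S(x)\qquad\text{for all }\bar x\in X. \tag{1}$$

In (A), $S(x)$ is the usual cone of KKT normals, and (1) is strictly weaker than the GCQ on $X$. In (B), $S(x)$ is defined by the KKT conditions on $Y(x)$ together with a rank condition at the *complex* points of the affine hull of $Y(x)$. As a result, generic exactness holds in Example 1.1a, whereas Example 1.1b has an open set of objective functions without finite convergence.

Section 2 shows, for arbitrary $G$ and $m$, that exactness is generically a first order property, and it relates exactness to finite convergence. Section 3 expresses this first order property by multipliers in (A) and (B). Section 4 contains the main theorem, Section 5 the application to cardinality constraints, and Section 6 some final remarks. Our dimension counts for graphs of normal cones follow the approach of [15,16].

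## 2. First order certificates

A *family* is an affine subspace $\mathcal F$ of the space $\mathbb R[x]_d$ of polynomials of degree at most $d$, for some $d$, which is invariant under the addition of linear forms. Examples are $\mathbb R[x]_d$ with $d\ge1$ and $\{f_0-c^\intercal x\mid c\in\mathbb R^n\}$ for any fixed $f_0$. A property holds for *generic* $f\in\mathcal F$ if it holds outside a countable union of semialgebraic sets of dimension less than $\dim\mathcal F$. Such a union has Lebesgue measure zero.

We use the following standard facts on semialgebraic sets [17,18].

- Sets defined by first order formulas are semialgebraic.
- Every semialgebraic set has a *stratification*, by which we mean a finite partition into semialgebraic $C^1$ manifolds.
- Every nonempty semialgebraic set $D$ satisfies $\dim(\operatorname{cl}D\setminus D)<\dim D$, and dimensions of base and fibers add up.
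- Semialgebraic set-valued maps have semialgebraic selections. A semialgebraic map on a subset of $\mathbb R^l$ is $C^2$ on an open set whose complement in the domain has dimension less than $l$.
- The critical values of a semialgebraic $C^1$ map into a manifold $M$ form a set of dimension less than $\dim M$.

We also need the matrix version of Putinar's Positivstellensatz [19].

**Theorem 2.1** ([3])**.** *Every symmetric polynomial matrix $A$ which is positive definite on $Z$ has the form $\sum_jB_j^\intercal\widetilde GB_j$ with polynomial matrices $B_j$.*

In this case $w^\intercal Aw\in Q$ holds for every polynomial vector $w$. In particular, $Q$ contains all polynomials which are positive on $Z$.

For $\bar x\in X$ we write $u=x-\bar x$, and $\mathfrak m=\mathfrak m(\bar x)$ is the ideal of $\mathbb R[x,y]$ generated by $u_1,\dots,u_n$. A polynomial $q$ lies in $\mathfrak m^2$ if and only if $q(\bar x,\cdot)$ and $\nabla_xq(\bar x,\cdot)$ vanish identically.

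**Definition 2.2.** *Put $C(\bar x)=\{v\in\mathbb R^n\mid -v^\intercal u\in Q+\mathfrak m^2\}$. We say that $f$ has a* first order certificate *at $\bar x$ if $-\nabla f(\bar x)\in C(\bar x)$ or, equivalently, $f-f(\bar x)\in Q+\mathfrak m^2$.*

Exactness implies a first order certificate at every minimizer. We will prove a generic converse. The first step is a localization argument, similar to the one used for isolated minimizers in [11].

**Lemma 2.3.** *Let $\bar x$ be the unique minimizer, and let $f-f^*-q=u^\intercal Au$ hold with $q\in Q$ and a symmetric polynomial matrix $A$ such that $A(\bar x,y)\succ0$ for all $y\in Y(\bar x)$. Then $f-f^*-\alpha\|u\|^2\in Q$ holds for some $\alpha>0$.*

*Proof.* Note that $q\in\mathfrak m$. Choose $R>\operatorname{diam}X$ and put $\beta=1-\|u\|^2/R^2$. For $s\in\mathbb N$ we have

$$F_s:=f-f^*-\beta^{2s}q=u^\intercal A_su,\qquad A_s=A+R^{-2}q\,(1+\beta+\dots+\beta^{2s-1})I,$$

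and $A_s(\bar x,\cdot)=A(\bar x,\cdot)$.

By compactness there is some $\delta>0$ with $A\succ0$ on $Z\cap\{\|u\|\le\delta\}$. On this set $F_s\ge u^\intercal Au>0$ holds for $u\ne0$. On $Z\cap\{\|u\|\ge\delta\}$ the function $f-f^*$ is bounded away from zero, while $\beta^{2s}q\to0$ uniformly. Hence we may fix $s$ with $F_s>0$ on $Z\cap\{u\neq0\}$.

The matrices $A_s+\tau(\|u\|^2I-uu^\intercal)$ all represent $F_s$ and are nondecreasing in $\tau$. At each point of $Z$ they are positive definite for large $\tau$. For $u=0$ this holds by assumption. For $u\ne0$ it holds because $A_s$ is positive definite on the kernel $\mathbb Ru$ of the positive semidefinite matrix $\|u\|^2I-uu^\intercal$.

By compactness one $\tau$ works on all of $Z$, and definiteness survives the subtraction of $\alpha I$ for small $\alpha>0$. Theorem 2.1 yields $F_s-\alpha\|u\|^2\in Q$. It remains to add $\beta^{2s}q\in Q$. $\square$

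The next lemma is the key step. It produces the missing second order information by making the tilt of the objective function depend on $x$. No assumption on the regularity of the constraints or on the fibers is needed.

**Lemma 2.4.** *For all $c$ in a neighborhood of $0\in\mathbb R^n$, let $x(c)$ be a minimizer of $f_c=f-c^\intercal x$ with value $\varphi(c)$, and let*

$$\ell_c:=f_c-\varphi(c)-q_c\in\mathfrak m(x(c))^2,\qquad q_c=\sum_{j=1}^r b_{j,c}^\intercal\widetilde Gb_{j,c},$$

*where $r$ is fixed and the $b_{j,c}$ have bounded degree. Assume that $x(c)$ and the coefficients of the $b_{j,c}$ are $C^2$ in $c$. Then $\bar x=x(0)$ is the unique minimizer of $f$, and $f-f^*-\alpha\|u\|^2\in Q$ holds for some $\alpha>0$.*

*Proof.* The value function $\varphi$ is concave, and it is $C^2$ near $0$. Every minimizer $x'$ of $f_c$ satisfies $\varphi(c')\le\varphi(c)-(c'-c)^\intercal x'$ for all $c'$, which forces $\nabla\varphi(c)=-x'$. Thus minimizers are unique, the Jacobian $B=Dx(0)=-\nabla^2\varphi(0)$ is symmetric and positive semidefinite, and

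$$\varphi(c)=f^*-c^\intercal\bar x-\tfrac12c^\intercal Bc+o(\|c\|^2).$$

Put $H(y)=\nabla_x^2\ell_0(\bar x,y)$ and fix any $y\in\mathbb R^m$. The function $\ell_c(\cdot,y)$ and its gradient vanish at $x(c)$, and $x-x(c)=u-Bc+o(\|c\|)$. Taylor's formula and the identity $f-f^*-q_c=\ell_c+c^\intercal x+\varphi(c)-f^*$ give

$$f(x)-f^*-q_c(x,y)=\tfrac12(u-Bc)^\intercal H(y)(u-Bc)+c^\intercal u-\tfrac12c^\intercal Bc+o(\|u\|^2+\|c\|^2). \tag{2}$$

Let $\Pi$ be the orthogonal projector onto $\ker B$, and let $B^+$ be the pseudoinverse of $B$. We substitute $c=c(u)=(B^++t\Pi)u$ with $t>\frac12\max_{y\in Y(\bar x)}\|H(y)\|$. Then $u-Bc=\Pi u$, and (2) becomes

$$f(x)-f^*-q_{c(u)}(x,y)=u^\intercal A_0(y)u+o(\|u\|^2),\qquad A_0(y)=\tfrac12B^++\tfrac12\Pi H(y)\Pi+t\Pi .$$

The matrix $A_0(y)$ is block diagonal with respect to $\operatorname{im}B\oplus\ker B$, and both blocks are positive definite for $y\in Y(\bar x)$.

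Now replace each coefficient of $b_{j,c(u)}$ by its second order Taylor polynomial in $u$. This yields some $q\in Q$ with $q=q_{c(u)}+o(\|u\|^2)$ for each fixed $y$. The polynomial $f-f^*-q-u^\intercal A_0(y)u$ is $o(\|u\|^2)$ for each $y$ and therefore lies in $\mathfrak m^3$. Hence $f-f^*-q=u^\intercal Au$ holds for a symmetric polynomial matrix $A$ with $A(\bar x,\cdot)=A_0$, and Lemma 2.3 applies. $\square$

**Theorem 2.5.** *In every family $\mathcal F$, the following statements are equivalent for generic $f\in\mathcal F$.*

*a) The function $f$ has a first order certificate at some minimizer.*

*b) The hierarchy is exact.*

*c) There is a unique minimizer $\bar x$, and $f-f^*-\alpha\|x-\bar x\|^2\in Q$ holds for some $\alpha>0$.*

*Proof.* The implications c) $\Rightarrow$ b) $\Rightarrow$ a) hold for every $f$.

Let $\mathcal F_k$ be the set of $f\in\mathcal F$ which have a minimizer $\bar x$ and some $q\in Q_k$ with $f-f^*-q\in\mathfrak m(\bar x)^2$. By Carathéodory's theorem, $q$ can be written with a number of summands that depends only on $k$. Thus $\mathcal F_k$ is semialgebraic, and $\bar x$ and the coefficients of the vectors $b_j$ can be selected as semialgebraic functions of $f\in\mathcal F_k$.

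These functions are $C^2$ on a set $U_k\subseteq\mathcal F_k$ which is open in $\mathcal F$ and satisfies $\dim(\mathcal F_k\setminus U_k)<\dim\mathcal F$. For $f\in U_k$ all small tilts $f_c$ lie in $U_k$, so that Lemma 2.4 yields c). Hence a) implies c) outside $\bigcup_k(\mathcal F_k\setminus U_k)$. $\square$

Finite convergence differs from exactness only through equations which are hidden in the constraints. For scalar constraints this is known [20,21]. We include a proof which covers matrices.

**Lemma 2.6.** *Let $\widehat Q=\bigcup_k\operatorname{cl}Q_k$ and $\mathcal I=\widehat Q\cap-\widehat Q$. Then $\mathcal I$ is an ideal of polynomials vanishing on $Z$, and $\widehat Q=Q+\mathcal I$. The hierarchy converges finitely if and only if $f-f^*\in\widehat Q$.*

*Proof.* The set $\widehat Q$ is closed under sums and under multiplication by squares, and its elements are nonnegative on $Z$. Since every polynomial is a difference of two squares, this proves the claim on $\mathcal I$. The inclusion $Q+\mathcal I\subseteq\widehat Q$ is clear.

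For the reverse inclusion, let $W_0$ be the space of vectors $b$ of degree at most $k$ for which all entries of $\widetilde Gb$ lie in $\mathcal I$. Let $W_1$ be a complement of $W_0$ in the space of all vectors of degree at most $k$. Suppose that $\deg b\le k$ and $b^\intercal\widetilde Gb\in\mathcal I$. For a constant vector $w$ and $t\in\mathbb R$, the polynomials

$$(b+tw)^\intercal\widetilde G(b+tw)-b^\intercal\widetilde Gb=2t\,w^\intercal\widetilde Gb+t^2w^\intercal\widetilde Gw$$

lie in one set $\operatorname{cl}Q_l$. Dividing by $|t|$ and letting $t\to\pm0$ gives $w^\intercal\widetilde Gb\in\mathcal I$, so that $b\in W_0$.

If a sum $\sum_jb_j^\intercal\widetilde Gb_j$ with $b_j\in W_1$ lies in $\mathcal I$, then so does each summand, and therefore all $b_j$ vanish. Modulo $\mathcal I$, the set $Q_k$ is thus a linear image of the positive semidefinite cone $\{\sum_jb_j\otimes b_j\mid b_j\in W_1\}$, and the kernel of this linear map meets the cone only in $0$. Such an image is closed, which shows $\operatorname{cl}Q_k\subseteq Q_k+\mathcal I$.

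Finite convergence clearly implies $f-f^*\in\widehat Q$. Conversely, let $f-f^*\in\operatorname{cl}Q_k$. By Theorem 2.1 and convexity, some $Q_l$ with $l\ge k$ contains a neighborhood of $1$ in the space of polynomials of degree at most $2k+\deg G$. Given $\varepsilon>0$, we choose $q\in Q_k$ close to $f-f^*$ and obtain

$$f-f^*+\varepsilon=q+\varepsilon\bigl(1+(f-f^*-q)/\varepsilon\bigr)\in Q_l.\qquad\square$$

Let $\widehat G$ arise from $G$ by appending finitely many generators of $\mathcal I$ as equations. Then finite convergence for $G$ is the same as exactness for $\widehat G$. If $Z$ has interior points, then $\mathcal I=\{0\}$, and the two notions coincide.

## 3. Multiplier conditions on the fibers

Fix a stratification of $X$. For a stratum $M$ and $x\in M$, the normal space $N(M,x)$ contains $\widehat N(X,x)$. Hence the graph of $\widehat N(X,\cdot)$ has dimension at most $n$. Smaller sets are generically avoided.

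**Lemma 3.1.** *Let $D\subseteq\mathbb R^n\times\mathbb R^n$ be semialgebraic with $\dim D<n$. For all $f\in\mathcal F$ outside a semialgebraic set of smaller dimension, no $x$ satisfies $(x,-\nabla f(x))\in D$.*

*Proof.* For each $x$ the affine map $f\mapsto-\nabla f(x)$ from $\mathcal F$ to $\mathbb R^n$ is surjective. The triples $(x,v,f)$ with $(x,v)\in D$ and $v=-\nabla f(x)$ thus form a set of dimension at most $\dim D+\dim\mathcal F-n<\dim\mathcal F$. The same bound holds for its projection to $\mathcal F$. $\square$

In setting (A) we define

$$S(\bar x)=\bigl\{\bigl(\langle\Lambda,\partial_iG(\bar x)\rangle\bigr)_{i=1}^n\ \big|\ \Lambda\succeq0,\ G(\bar x)\Lambda=0\bigr\},$$

so that $-\nabla f(\bar x)\in S(\bar x)$ is the KKT condition. For scalar constraints, $S(\bar x)$ is the polar of the linearization cone.

**Proposition 3.2.** *In setting (A) we have $C(\bar x)=S(\bar x)\subseteq\widehat N(X,\bar x)$ for all $\bar x\in X$. For generic $f\in\mathcal F$, the hierarchy is exact if and only if some minimizer is a KKT point.*

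*Proof.* If $v\in S(\bar x)$ has the multiplier $\Lambda$, then $-\langle\Lambda,G\rangle\in Q_0$ is congruent to $-v^\intercal u$ modulo $\mathfrak m^2$.

Conversely, let $q=\sum_jb_j^\intercal\widetilde Gb_j$ be congruent to $-v^\intercal u$. From $q(\bar x)=0$ and $\widetilde G(\bar x)\succeq0$ we get $\widetilde G(\bar x)b_j(\bar x)=0$ for all $j$. This implies

$$-v_i=\partial_iq(\bar x)=\sum_jb_j(\bar x)^\intercal\,\partial_i\widetilde G(\bar x)\,b_j(\bar x),$$

and hence $v\in S(\bar x)$. Since $\bar x$ minimizes $q$ on $X$, we also have $v\in\widehat N(X,\bar x)$. The last assertion follows from Theorem 2.5. $\square$

As only $Q_0$ is needed here, the exceptional set in setting (A) may be taken to be a single semialgebraic set.

For the rest of this section we work in setting (B), where the fibers are polytopes. For $\bar x\in X$ put

$$E=E(\bar x)=\{i\mid g_i(\bar x,y)=0\text{ for all }y\in Y(\bar x)\},\qquad Y_{\mathbb C}(\bar x)=\{y\in\mathbb C^m\mid g_i(\bar x,y)=0,\ i\in E\}.$$

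The set $Y_{\mathbb C}(\bar x)$ is the complexification of the affine hull $\operatorname{aff}Y(\bar x)$. The constraints with $i\notin E$ are strict on the relative interior of $Y(\bar x)$.

**Definition 3.3.** *In setting (B), $S(\bar x)$ is the set of all $v\in\mathbb R^n$ with*

$$(v,0)\in\operatorname{cone}\{\nabla g_i(\bar x,y)\mid g_i(\bar x,y)=0\}\quad\text{for all }y\in Y(\bar x), \tag{3}$$

$$(v,0)\in\operatorname{span}_{\mathbb C}\{\nabla g_i(\bar x,y)\mid i\in E\}\quad\text{for all }y\in Y_{\mathbb C}(\bar x). \tag{4}$$

*We call $\bar x$ a* fiberwise KKT point *if $-\nabla f(\bar x)\in S(\bar x)$.*

For $v=-\nabla f(\bar x)$, condition (3) says that all points of the fiber are KKT points of $P$. Condition (4) also involves infeasible and nonreal points. In both settings, the sets $S(x)$ are convex cones and the graph of $S$ is semialgebraic.

We rewrite the two conditions by means of

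$$\mathcal L=\Bigl\{\lambda\in\mathbb R^E\ \Big|\ \sum_{i\in E}\lambda_ig_i(\bar x,\cdot)\equiv0\Bigr\},\qquad\Psi(y)\lambda=\sum_{i\in E}\lambda_i\nabla_xg_i(\bar x,y).$$

By linear programming duality, $\mathcal L$ contains a vector $\lambda^0>0$. For a multiplier $\lambda$ in (3), the affine function $\sum_i\lambda_ig_i(\bar x,\cdot)$ and its gradient vanish at $y$. It thus vanishes identically, and $\lambda$ is supported in $E$. Therefore (3) means $v\in\Psi(y)\{\lambda\in\mathcal L\mid\lambda\ge0\}$ for all $y\in Y(\bar x)$. Likewise, (4) means $v\in\Psi(y)(\mathcal L\otimes\mathbb C)$ for all $y\in Y_{\mathbb C}(\bar x)$.

**Lemma 3.4.** *In setting (B) we have $C(\bar x)\subseteq S(\bar x)\subseteq\widehat N(X,\bar x)$ for all $\bar x\in X$.*

*Proof.* Let $q=\sum_J\sigma_J\prod_{i\in J}(-g_i)$, with sums of squares $\sigma_J$, be congruent to $-v^\intercal u$ modulo $\mathfrak m^2$. Then $q(\bar x,y)=0$ and $\nabla q(\bar x,y)=(-v,0)$ hold for all $y\in\mathbb C^m$.

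For $y\in Y(\bar x)$ all summands of $q$ are nonnegative at $(\bar x,y)$, so they all vanish there. The gradient of each summand is then zero or a nonnegative multiple of $-\nabla g_i(\bar x,y)$ for an active constraint $g_i$. This shows (3).

If $J\cap E=\emptyset$, then $\sigma_J(\bar x,\cdot)$ vanishes on the relative interior of $Y(\bar x)$. The polynomials which are squared in $\sigma_J$ thus vanish on $\{\bar x\}\times Y_{\mathbb C}(\bar x)$, and so does the gradient of the summand. If $J$ contains some $i\in E$, then at each point of $\{\bar x\}\times Y_{\mathbb C}(\bar x)$ the gradient of the summand is a complex multiple of $\nabla g_i$. This shows (4).

For the second inclusion, let $v\in S(\bar x)$ and $(x^k,y^k)\in Z$ with $x^k\to\bar x$. Passing to a subsequence, we have $y^k\to y\in Y(\bar x)$. Choose $\lambda\in\mathcal L$ with $\lambda\ge0$ and $v=\Psi(y)\lambda$. Then

$$0\ge\sum_{i\in E}\lambda_ig_i(x^k,y^k)=(x^k-\bar x)^\intercal\Psi(y^k)\lambda+O(\|x^k-\bar x\|^2)=v^\intercal(x^k-\bar x)+o(\|x^k-\bar x\|),$$

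which implies $v\in\widehat N(X,\bar x)$. $\square$

The converse requires multipliers which are positive and depend polynomially on $y$. We obtain them from Hilbert's Nullstellensatz, which is used in a similar way for the multiplier expressions in [22].

**Lemma 3.5.** *Let $V\subseteq\mathbb R^n$ be a subspace which contains $\Psi(y)\mathcal L$ for all $y\in Y(\bar x)$. Then the interior of $S(\bar x)$ relative to $V$ is contained in $C(\bar x)$. If $Y(\bar x)$ is a singleton, the certificates need no products of constraints.*

*Proof.* Let $v$ lie in this interior. We may assume $V\ne\{0\}$. Since $\Psi$ is affine in $y$, it maps $\mathcal L$ to $V$ for all $y\in\operatorname{aff}Y(\bar x)$.

The real vectors satisfying (4) form a subspace. It contains an open subset of $V$, and hence all of $V$. Thus $\Psi(y):\mathcal L\otimes\mathbb C\to V\otimes\mathbb C$ is surjective for every $y\in Y_{\mathbb C}(\bar x)$. By the Nullstellensatz, the maximal minors of $\Psi$, taken in real bases of $\mathcal L$ and $V$, generate the unit ideal in the ring of real polynomials on $\operatorname{aff}Y(\bar x)$. The corresponding combination of adjugate matrices is a polynomial map $\Xi(y):V\to\mathcal L$ with $\Psi(y)\Xi(y)=\mathrm{id}_V$ on $\operatorname{aff}Y(\bar x)$.

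Let $y^0\in Y(\bar x)$. For small $\varepsilon>0$ the vector $v-\varepsilon\Psi(y^0)\lambda^0$ satisfies (3). Hence $v=\Psi(y^0)\lambda$ holds for some $\lambda\in\mathcal L$ with $\lambda>0$. The corrected vector

$$\lambda+\Xi(y)\bigl(v-\Psi(y)\lambda\bigr) \tag{5}$$

is mapped to $v$ by $\Psi(y)$, and it is positive for $y$ near $y^0$. A partition of unity now yields a continuous positive solution $Y(\bar x)\to\mathcal L$ of $\Psi(y)\lambda=v$. We approximate it uniformly by a polynomial map into $\mathcal L$ and apply the correction (5) once more. The result extends to a polynomial map $\lambda:\mathbb R^m\to\mathcal L$ which is positive on $Y(\bar x)$ and satisfies $\Psi(y)\lambda(y)=v$ on $\operatorname{aff}Y(\bar x)$.

The affine functions $g_i(\bar x,\cdot)$, $i\in E$, generate the vanishing ideal of $\operatorname{aff}Y(\bar x)$. Therefore

$$\Psi(y)\lambda(y)=v+\sum_{i\in E}g_i(\bar x,y)\rho_i(y)$$

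holds with polynomial vectors $\rho_i$. Using $\lambda(y)\in\mathcal L$, we obtain modulo $\mathfrak m^2$

$$\sum_{i\in E}\lambda_i(y)g_i\equiv u^\intercal\Psi(y)\lambda(y)\equiv v^\intercal u+\sum_{i\in E}\bigl(u^\intercal\rho_i(y)\bigr)g_i .$$

For every $\tau\in\mathbb R$ this gives

$$-v^\intercal u\equiv\sum_{i\in E}\mu_i\cdot(-g_i),\qquad\mu_i=\lambda_i(y)-u^\intercal\rho_i(y)+\tau\|u\|^2. \tag{6}$$

The $\mu_i$ are positive on $\{\bar x\}\times Y(\bar x)$. By compactness they are positive on $Z$ for large $\tau$, and thus they belong to $Q$. Since $Q$ is closed under products in setting (B), (6) shows $v\in C(\bar x)$.

If $Y(\bar x)$ is a singleton, then $\lambda$ may be taken constant. Each $\mu_i$ is then congruent to the square $\lambda_i\bigl(1-u^\intercal\rho_i/(2\lambda_i)\bigr)^2$, so that no products are needed. $\square$

**Theorem 3.6.** *In setting (B), for generic $f\in\mathcal F$, the hierarchy is exact if and only if some minimizer is a fiberwise KKT point.*

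*Proof.* Necessity holds for every $f$ by Lemma 3.4.

For each stratum $M$ of $X$ we stratify $Z\cap(M\times\mathbb R^m)$. Let $M'\subseteq M$ consist of the critical values of the projections of these strata to $M$. Then $\dim M'<\dim M$.

Let $\bar x\in M\setminus M'$, $y\in Y(\bar x)$ and $\lambda\in\mathcal L$ with $\lambda\ge0$. The function $\sum_{i\in E}\lambda_ig_i$ attains its maximum on $Z$ at $(\bar x,y)$. Its gradient $(\Psi(y)\lambda,0)$ is thus orthogonal to the stratum through $(\bar x,y)$, whose tangent space projects onto that of $M$. This shows $\Psi(y)\lambda\in N(M,\bar x)$. Because of $\lambda^0>0$, the same holds for all $\lambda\in\mathcal L$. Hence Lemma 3.5 applies with $V=N(M,\bar x)$.

Let $D$ consist of the pairs $(\bar x,v)$ with $v\in S(\bar x)$ such that, for the stratum $M$ containing $\bar x$, either $\bar x\in M'$ or $v$ is not an interior point of $S(\bar x)$ in $N(M,\bar x)$. Over $M'$ the base has dimension less than $\dim M$. Over $M\setminus M'$ the fibers have dimension less than $n-\dim M$. Thus $\dim D<n$.

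By Lemmas 3.1 and 3.5, a generic $f$ has a first order certificate at each of its fiberwise KKT points. Theorem 2.5 completes the proof. $\square$

**Remark 3.7.** *Suppose that the module generated by the $-g_i$ alone is Archimedean. Then it contains the $\mu_i$ in (6). Hence Theorem 3.6, and Theorem 4.2 below, remain true if only the pairwise products $g_ig_j$ are added as generators.*

## 4. The weakest constraint qualification

**Definition 4.1.** *In setting (A) or (B), the* limiting Guignard constraint qualification *(LGCQ) holds if (1) is satisfied, that is, if $\operatorname{gph}\widehat N(X,\cdot)\subseteq\operatorname{cl}\operatorname{gph}S$.*

For $x$ in a stratum $M$, let $\operatorname{int}_M$ denote the interior relative to $N(M,x)$. The following is our main result. It holds for any choice of the stratification of $X$.

**Theorem 4.2.** *In each of the settings (A) and (B), the following statements are equivalent.*

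*a) The LGCQ holds.*

*b) For every stratum $M$, all $x\in M$ outside a semialgebraic subset of smaller dimension satisfy*

$$\operatorname{int}_M\widehat N(X,x)\subseteq S(x). \tag{7}$$

*c) In every family $\mathcal F$, the hierarchy is exact for generic $f\in\mathcal F$.*

*d) For some $d\ge2$, the hierarchy is exact for all $f$ in a dense subset of $\mathbb R[x]_d$.*

*Proof.* Put $D=\operatorname{gph}\widehat N(X,\cdot)\setminus\operatorname{gph}S$. By Proposition 3.2 and Lemma 3.4 we have $\operatorname{gph}S\subseteq\operatorname{gph}\widehat N(X,\cdot)$, and hence $\dim\operatorname{gph}S\le n$.

a) $\Rightarrow$ b). The set $D$ lies in $\operatorname{cl}\operatorname{gph}S\setminus\operatorname{gph}S$, so that $\dim D<n$. Suppose that (7) fails at $x\in M$. The convex set $S(x)$ has the same interior as its closure, so $\operatorname{int}_M\widehat N(X,x)$ is not contained in $\operatorname{cl}S(x)$ either. The fiber of $D$ over $x$ therefore has dimension $n-\dim M$. In view of $\dim D<n$, such points $x$ form a set of dimension less than $\dim M$.

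b) $\Rightarrow$ c). Where (7) holds, the fiber of $D$ lies in $\widehat N(X,x)\setminus\operatorname{int}_M\widehat N(X,x)$ and has dimension less than $n-\dim M$. Together with b) this gives $\dim D<n$. Every minimizer $\bar x$ satisfies $-\nabla f(\bar x)\in\widehat N(X,\bar x)$. By Lemma 3.1, it satisfies $-\nabla f(\bar x)\in S(\bar x)$ if $f$ is generic. Now apply Proposition 3.2 or Theorem 3.6.

c) $\Rightarrow$ d) is clear.

d) $\Rightarrow$ a). Let $v$ be a proximal normal to $X$ at $\bar x$. For small $t>0$, the point $\bar x$ is the unique minimizer of $f=\|x-\bar x-tv\|^2$. Choose $f^k\to f$ in $\mathbb R[x]_d$ such that the hierarchy is exact for each $f^k$, and let $x^k$ be a minimizer of $f^k$. By compactness we have $x^k\to\bar x$, and

$$C(x^k)\ni-\nabla f^k(x^k)\to2tv.$$

Since $C(x^k)\subseteq S(x^k)$ and these sets are cones, we obtain $(\bar x,v)\in\operatorname{cl}\operatorname{gph}S$. Every element of $\operatorname{gph}\widehat N(X,\cdot)$ is a limit of such pairs $(\bar x,v)$ [23, Ex. 6.18]. This proves a). $\square$

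Thus there is a dichotomy. Either the hierarchy is generically exact in every degree, or in each degree $d\ge2$ it fails to be exact on a nonempty open set of objective functions. Together with Lemma 2.6, Theorem 4.2 yields the following consequences.

**Corollary 4.3.** *Consider setting (A).*

*a) If the GCQ $\widehat N(X,x)\subseteq\operatorname{cl}S(x)$ holds at every $x\in X$, then in every family the hierarchy is exact for generic $f$.*

*b) The hierarchy converges finitely for generic $f$ in every family if and only if the LGCQ holds for $\widehat G$. If $X$ has interior points, this is the LGCQ for $G$.*

Part a) covers affine scalar constraints, the MFCQ and the Abadie constraint qualification. It also covers matrix constraints under Robinson's constraint qualification, without nondegeneracy or strict complementarity.

**Remark 4.4.** *In setting (A) with scalar constraints, and at a stratum $M=\{x\}$, inclusion (7) is the condition on interiors which governs sharp minimizers in [14]. It is equivalent to the GCQ at $x$ if $\widehat N(X,x)$ has interior points, and it is void otherwise. Theorem 4.2 asks for the same condition transversally to each stratum, at almost all of its points.*

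*In setting (B), the GCQ on $Z$ implies (3) for all $v\in\widehat N(X,\bar x)$. Only the rank condition (4) then remains to be checked.*

**Example 4.5.** *In Example 1.1a the GCQ holds at every feasible point $\bar x$. Indeed, the linearization cone is generated by tangent directions of two kinds. Directions of the first kind change only positive coordinates. Those of the second kind increase one coordinate of a biactive pair, at the expense of a positive coordinate if $\sum_i\bar x_i=1$. Hence the hierarchy is generically exact.*

**Example 4.6.** *Describe the unit disc by $\|x-e_1\|^2(\|x\|^2-1)\le0$. The module is Archimedean by [4], as there is only one constraint. The GCQ fails at $e_1$, where the gradient vanishes. At all other boundary points $x$ we have $S(x)=\widehat N(X,x)=\mathbb R_+x$. Hence the LGCQ holds, and it is strictly weaker than the GCQ on $X$.*

**Example 4.7.** *In Example 1.1b we have $E(0)=\{1,2\}$ and $Y_{\mathbb C}(0)=\mathbb C$. The gradients $\nabla g_1(0,y)=(-1,-y,0)$ and $\nabla g_2(0,y)=(y,-1,0)$ are linearly independent for all real $y$. At $y=\mathrm i$, however, they span the line $\mathbb C\,(1,\mathrm i,0)$, which contains no nonzero real vector. Thus $S(0)=\{0\}$.*

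*All $f$ close to $x_1+x_2$ in $\mathbb R[x]_d$ have the minimizer $0$ and satisfy $\nabla f(0)\ne0$. By Lemma 3.4, Schmüdgen's hierarchy is not exact for any of them. Since $Z$ has interior points, it does not converge finitely either. This happens although the LICQ holds on all of $Z$.*

## 5. Application to cardinality-constrained polynomial programs

Let $\{x\mid Ax\le a\}$ be a polytope and $\kappa\in\{1,\dots,n-1\}$. Assume that the problem

$$CC:\quad\min_x\ f(x)\quad\text{s.t.}\quad Ax\le a,\ \ \|x\|_0\le\kappa$$

is feasible. With the all-ones vector $e$, its continuous relaxation from [24] is

$$RCC:\quad\min_{x,y}\ f(x)\quad\text{s.t.}\quad Ax\le a,\ \ e^\intercal y\ge n-\kappa,\ \ 0\le y\le e,\ \ x_iy_i=0,\ i=1,\dots,n.$$

The feasible set $Z$ of $RCC$ projects onto that of $CC$, and the constraints are affine in $y$. The linear constraints describe a polytope, so the module is Archimedean even without products [20, Ch. 7]. The GCQ holds at every point of $Z$ [24, Cor. 4.5]. Nevertheless, generic exactness can fail.

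**Theorem 5.1.** *In every family $\mathcal F$, the following holds for $RCC$ and generic $f\in\mathcal F$.*

*a) Schmüdgen's hierarchy is exact if and only if some minimizer $\bar x$ satisfies $\|\bar x\|_0=\kappa$ or has $\nabla f(\bar x)$ in the span of the rows of $A$ which are active at $\bar x$.*

*b) The hierarchy without products is exact if and only if some minimizer $\bar x$ satisfies $\|\bar x\|_0=\kappa$ or is a KKT point of $f$ subject to $Ax\le a$ alone.*

*Proof.* Let $\bar x$ be a minimizer and $v=-\nabla f(\bar x)$. All points of $\{\bar x\}\times Y(\bar x)$ solve $RCC$, so that the GCQ yields (3).

If $\|\bar x\|_0=\kappa$, then $Y(\bar x)=Y_{\mathbb C}(\bar x)$ is a singleton, and (4) follows from (3). For generic $f$, the proof of Theorem 3.6 and the last assertion of Lemma 3.5 give a first order certificate without products. By Theorem 2.5 both hierarchies are exact.

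Now let $\|\bar x\|_0<\kappa$. Then $\operatorname{aff}Y(\bar x)=\{y\mid y_i=0\text{ if }\bar x_i\ne0\}$, and this space contains the infeasible point $y=0$. The set $E$ consists of the active rows of $A$, the equations $x_iy_i=0$, and the bounds $y_i\ge0$ with $\bar x_i\ne0$.

At $(\bar x,0)$ the $x$-gradients of the last two groups vanish. Hence (4) forces $v$ into the span of the active rows. Conversely, every vector in this span satisfies (4). Theorem 3.6 now gives a).

For b), let $\sigma_0-\sum_i\sigma_ig_i$ be congruent to $-v^\intercal u$ modulo $\mathfrak m^2$. As in the proof of Lemma 3.4, $\sigma_0$ and the summands with $i\notin E$ have zero gradient at $(\bar x,0)$. Therefore

$$(v,0)=\sum_{i\in E}\sigma_i(\bar x,0)\nabla g_i(\bar x,0).$$

The point $(\bar x,0)$ is real, so the coefficients are nonnegative, and $v$ lies in the cone generated by the active rows. Conversely, every vector in this cone has a first order certificate with constant multipliers. Theorem 2.5 gives b). $\square$

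For a generic linear objective function, part a) says that a Schmüdgen certificate exists exactly if the cardinality constraint is active or the minimizer is a vertex of the polytope.

**Example 5.2.** *Let $n=2$, $\kappa=1$, and take the triangle $x_1+x_2\ge0$, $x\le e$. The feasible set of $CC$ is the union of the segments from $0$ to $e_1$ and to $e_2$. For $c>0$, the origin is a sharp minimizer of $c^\intercal x$. Lemma 3.4 and the proof above show that $RCC$ has no Schmüdgen certificate unless $c_1=c_2$.*

**Remark 5.3.** *The obstruction disappears if the constraints on $y$ alone are replaced by $y_i^2=y_i$ and $e^\intercal y=n-\kappa$.*

*For each index set $J$ with $|J|=n-\kappa$ and generic $f$, the polynomial $f-f^*$ lies in the module of the constraints $Ax\le a$, $x_J=0$. This follows from Corollary 4.3a, or from Farkas' lemma if these constraints are inconsistent. Put $\eta_J=\prod_{i\in J}y_i\prod_{i\notin J}(1-y_i)$. Modulo the equations we have $\sum_J\eta_J^2\equiv1$ and $x_i\eta_J\equiv0$ for $i\in J$. Multiplying the certificates by $\eta_J^2$ and adding them proves generic exactness without products.*

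## 6. Final remarks

Exactness allows certificates of arbitrarily large degree, whereas the LGCQ is a first order sentence in the coefficients of the constraints. For rational data in settings (A) and (B), generic exactness can therefore be decided by quantifier elimination. Our proofs give no bound on the order at which the hierarchy becomes exact.

Theorem 2.5 holds for arbitrary fibers, but the explicit description of first order certificates does not extend to all of them. Let $h$ be a nonnegative form which is not a sum of squares, and minimize $x\in\mathbb R$ subject to $h(y)\le x\le1$ and $\|y\|^2\le1$. The LICQ and the KKT conditions hold at all solutions. Yet the substitution $x=h(y)$ would turn a Schmüdgen certificate into a representation of $h$ as a sum of squares of power series at $y=0$. Its terms of lowest degree would exhibit $h$ as a sum of squares of forms.

In setting (B) we have characterized exactness, and hence finite convergence whenever $Z$ has interior points. For sets without interior points, such as the feasible set of $RCC$, the hidden equations of Lemma 2.6 need not be affine in $y$. Theorem 2.5 still applies to $\widehat G$, but an explicit criterion for finite convergence remains open in this case.

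## References

[1] Lasserre JB. Global optimization with polynomials and the problem of moments. SIAM Journal on Optimization. 2001;11(3):796–817.

[2] Henrion D, Lasserre JB. Convergent relaxations of polynomial matrix inequalities and static output feedback. IEEE Transactions on Automatic Control. 2006;51(2):192–202.

[3] Scherer CW, Hol CWJ. Matrix sum-of-squares relaxations for robust semi-definite programs. Mathematical Programming. 2006;107:189–211.

[4] Schmüdgen K. The K-moment problem for compact semi-algebraic sets. Mathematische Annalen. 1991;289:203–206.

[5] Nie J. Optimality conditions and finite convergence of Lasserre's hierarchy. Mathematical Programming. 2014;146:97–121.

[6] Marshall M. Representations of non-negative polynomials having finitely many zeros. Annales de la Faculté des Sciences de Toulouse. 2006;15(3):599–609.

[7] Lee GM, Phạm TS. Stability and genericity for semi-algebraic compact programs. Journal of Optimization Theory and Applications. 2016;169:473–495.

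[8] Lee GM, Phạm TS. Generic properties for semialgebraic programs. SIAM Journal on Optimization. 2017;27(3):2061–2084.

[9] Huang L, Nie J. Finite convergence of the Moment-SOS hierarchy for polynomial matrix optimization. arXiv:2403.17241; 2024.

[10] Halaseh S, Magron V, Skomra M. Finite convergence of the Moment-SOS hierarchy on the product of spheres. arXiv:2512.11119; 2025.

[11] Huang L. Quantitative bounds on the exact relaxation order of the sum-of-squares hierarchy. arXiv:2612.20930; 2026.

[12] Burgdorf S, Scheiderer C, Schweighofer M. Pure states, nonnegative polynomials and sums of squares. Commentarii Mathematici Helvetici. 2012;87(1):113–140.

[13] Gould F, Tolle J. A necessary and sufficient qualification for constrained optimization. SIAM Journal on Applied Mathematics. 1971;20(2):164–172.

[14] Stein O, Volk M. On the weakest constraint qualification for sharp local minimizers. Preprint; 2023.

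[15] Bolte J, Daniilidis A, Lewis AS. Generic optimality conditions for semialgebraic convex programs. Mathematics of Operations Research. 2011;36(1):55–70.

[16] Drusvyatskiy D, Ioffe AD, Lewis AS. Generic minimizing behavior in semialgebraic optimization. SIAM Journal on Optimization. 2016;26(1):513–534.

[17] Bochnak J, Coste M, Roy MF. Real algebraic geometry. Springer; 1998.

[18] van den Dries L. Tame topology and o-minimal structures. Cambridge University Press; 1998.

[19] Putinar M. Positive polynomials on compact semi-algebraic sets. Indiana University Mathematics Journal. 1993;42(3):969–984.

[20] Marshall M. Positive polynomials and sums of squares. American Mathematical Society; 2008.

[21] Baldi L, Mourrain B. Exact moment representation in polynomial optimization. arXiv:2012.14652.

[22] Nie J. Tight relaxations for polynomial optimization and Lagrange multiplier expressions. Mathematical Programming. 2019;178:1–37.

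[23] Rockafellar RT, Wets RJB. Variational analysis. Springer; 1998.

[24] Burdakov O, Kanzow C, Schwartz A. Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method. SIAM Journal on Optimization. 2016;26(1):397–425.
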